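\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\supp}{\operatorname{supp}}

\title{A finite basis theorem for the description logic $\ALC$\\
with optimal length for four or more roles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of this paper is a tight bound on the length of finite bases
in $\ALC$. Aiguier, Atif, Bloch and Hudelot proved that the general concept
inclusions true in a finite model follow from finitely many of them. For every
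fixed finite signature with $q\ge4$ role names, we show that a shortest basis
of a model with $n$ elements has worst-case length $\Theta(\rho_q^n)$, where
$\rho_q<2$ is the positive root of $x^q=x^{q-1}+\dots+x+1$. Length is measured
without sharing of subconcepts and without auxiliary names. The upper bound
comes from an algorithm that applies to every finite model. The threshold of
four roles is exact: with one, two or three roles the growth rate is strictly
larger than $\rho_q$ and at most $\rho_4$, but we do not determine it. The
bounds extend to finitely generated complete covarieties.
\end{abstract}

\section{Introduction}

In a description logic (DL), general knowledge about a domain is written as a
set of general concept inclusions (GCIs) $C\sqsubseteq D$~\cite{handbook}.
Such a set can be extracted from data by viewing the data as a finite model
and computing a \emph{basis}, that is, a set of GCIs whose consequences are
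exactly the GCIs true in the model. Baader and Distel~\cite{BD08} proved that
finite bases exist in $\mathcal{EL}$ and $\mathcal{EL}_{gfp}$. Aiguier, Atif,
Bloch and Hudelot~\cite{AABH} did so for $\ALC$. For a model with $n$
elements, their basis may have on the order of $4^n$ axioms, and their theorem
does not bound the concepts in these axioms. Their algorithm requires that the
elements be told apart by concept names and concepts $\exists r.\top$.

For the lightweight logics, the size of bases has since been studied closely.
Guimar\~aes et al.~\cite{GOPS} bound the role depth of $\mathcal{EL}^\bot$
bases. Hosemann et al.~\cite{HJLR} show that bases in $\mathcal{EL}$ and
$\mathcal{ELI}$ have doubly exponential length in the worst case.

For $\ALC$, the closest results come from modal logic. Partition
refinement~\cite{KS90} yields formulas defining the bisimilarity classes of a
finite model. These have polynomial size when equal subformulas are
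shared~\cite{Cle91,WMS22}. Without sharing they must sometimes be
exponentially long, as Figueira and Gor\'{\i}n~\cite{FG10} proved. Wi{\ss}mann,
Milius and Schr\"oder~\cite[Appendix~A]{WMS22} give another proof, with a
Fibonacci bound in the number of layers of a layered model. Finding a shortest
distinguishing formula is NP-hard~\cite{MG23}. Ten Cate, Kuijer and
Wolter~\cite[Proposition~4.6]{CKW} use partition refinement to describe a
finite model up to bisimulation, with a size bound of order $2^n$. Their
construction adapts directly to give $\ALC$ bases whose length is $2^n$ times
a polynomial. To our knowledge, the optimal base of the exponential was not
known for any number of roles.

We determine the worst-case length up to a constant factor for every fixed
finite signature with $q\ge4$ roles. It is $\Theta(\rho_q^n)$, where $\rho_q$
is the growth rate of the $q$-step Fibonacci numbers. The same bound holds for
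concepts that distinguish two elements. For $1\le q\le3$ we show that this
formula fails, and we give upper and lower bounds that do not meet. The use of
partition refinement is taken from the work above, and the shape of our axioms
goes back to the Jankov--Fine formulas (see~\cite{BRV}). What is new is the
choice of defining concepts, the amortized analysis of their length, and the
models that match it.

\medskip
Sections~\ref{sec:dl} and~\ref{sec:morph} fix notation and recall standard
preservation results. Section~\ref{sec:main} states the main theorem and
proves the lower bounds. Section~\ref{sec:algo} gives the algorithm and proves
the upper bound. Section~\ref{sec:cov} treats complete covarieties.

\section{The DL $\ALC$}\label{sec:dl}

\subsection{Syntax}

Throughout, $\Sigma=(N_C,N_R)$ is a finite signature of concept names and role
names, and $q=|N_R|\ge1$. All concepts and GCIs are over $\Sigma$.

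\begin{definition}[Concepts, GCIs and length]
\textbf{Concepts} are built from $\top$, $\bot$ and the names in $N_C$ using
$\sqcap$, $\sqcup$, complement $\_^c$, and the quantifiers $\exists r$ and
$\forall r$ for $r\in N_R$. The \textbf{length} $|C|$ is the number of nodes
in the syntax tree of $C$. A \textbf{GCI} is a sentence $C\sqsubseteq D$, and
its length is $|C|+|D|$. The length of a finite set of GCIs is the sum of the
lengths of its members.
\end{definition}

Allowing sentences $C\equiv D$, as in~\cite{AABH}, changes lengths by a factor
of at most two. An empty conjunction is $\top$ and an empty disjunction is
$\bot$.

\subsection{Semantics}

\begin{definition}[Models and satisfaction]
A \textbf{model} $\I$ has a non-empty carrier $\Delta^\I$, a subset $c^\I$ for
each $c\in N_C$, and a binary relation $r^\I$ for each $r\in N_R$. Boolean
operators are evaluated as set operations. The set $(\exists r.C)^\I$ consists
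of the elements with an $r$-successor in $C^\I$, and $\forall r.C$ is
evaluated as $(\exists r.C^c)^c$. We write $\I\models C\sqsubseteq D$ if
$C^\I\subseteq D^\I$. A GCI is a \textbf{consequence} of a set $\T$ of GCIs if
it holds in every model of $\T$, finite or infinite.
\end{definition}

We say that $C$ \emph{defines} the set $C^\I$. It \emph{separates} two
elements if $C^\I$ contains exactly one of them, and it \emph{cuts} a set if
it separates two elements of that set.

\section{Morphisms and preservation results}\label{sec:morph}

\begin{definition}[Morphism]
A \textbf{morphism} $\mu:\J\to\I$ is a mapping $\Delta^\J\to\Delta^\I$ such
that, for all $a\in\Delta^\J$:
\begin{enumerate}
\item $a$ and $\mu(a)$ belong to the same concept names;
\item for each $r\in N_R$, $\mu$ maps the set of $r$-successors of $a$ onto
the set of $r$-successors of $\mu(a)$.
\end{enumerate}
\end{definition}

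The following facts are standard. Proofs are given in~\cite[Sections~3
and~6]{AABH}.

\begin{proposition}\label{prop:pres}
Let $\mu:\J\to\I$ be a morphism. Then $C^\J=\mu^{-1}(C^\I)$ for every concept
$C$. Hence every GCI true in $\I$ is true in $\J$, and the converse holds if
$\mu$ is onto. Moreover, a GCI holds in a coproduct (disjoint union) of models
if and only if it holds in each of them.
\end{proposition}

\section{A quantitative finite basis theorem for the DL $\ALC$}
\label{sec:main}

\begin{definition}[Basis]
A \textbf{basis} of a model, or of a class of models, is a finite set of GCIs
whose consequences are exactly the GCIs true in the model, or throughout the
class. We write $\beta_\Sigma(n)$ for the least number such that every model
with at most $n$ elements has a basis of length at most $\beta_\Sigma(n)$.
\end{definition}

Let $\rho_q$ be the positive root of $x^q=x^{q-1}+\dots+x+1$. It increases
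with $q$ and satisfies $2-\rho_q=\rho_q^{-q}$. Let
$\gamma_q=(3\cdot2^{q-1})^{1/(q+1)}$. The first values, rounded, are:
\[
\begin{array}{c|ccccc}
q&1&2&3&4&5\\\hline
\rho_q&1&1.618&1.839&1.928&1.966\\
\gamma_q&1.732&1.817&1.861&1.888&1.906
\end{array}
\]

\begin{theorem}[Length of finite bases]\label{thm:main}
Let $\Sigma$ be a finite signature with $q\ge1$ role names.
\begin{enumerate}
\item Every model with $n$ elements has a basis of length
\[
O\bigl(q\,(|N_C|+1)\,\rho_{\max(q,4)}^{\,n}\bigr),
\]
where the implied constant is absolute. This basis has $O(qn)$ GCIs, and a
representation of it with shared subconcepts is computable in polynomial time.
\item $\beta_\Sigma(n)\ge\rho_q^{\,n-1}$ for all $n\ge2$.
\item For fixed $\Sigma$, $\beta_\Sigma(n)=\Omega(\gamma_q^n)$.
\end{enumerate}
Consequently, for fixed $\Sigma$, we have $\beta_\Sigma(n)=\Theta(\rho_q^n)$
if and only if $q\ge4$.
\end{theorem}

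The last sentence follows from the three items, since $\gamma_q>\rho_q$ for
$q\le3$. We prove items 2 and 3 in this section and item 1 in
Section~\ref{sec:algo}.

\subsection{A recurrence}

For $h\ge1$, put $f_h(i)=0$ for $i<0$, and
\[
f_h(i)=1+f_h(i-1)+\dots+f_h(i-h)\qquad(i\ge0).
\]
Then $f_h(i+1)=2f_h(i)-f_h(i-h)$ for $i\ge0$. So $f_h$ is nondecreasing,
$f_h(i+1)\le2f_h(i)$ for $i\ge0$, and $f_h(i)=2^i$ for $0\le i\le h$.

\begin{lemma}\label{lem:num}
Put $\rho=\rho_q$, $\theta=2/\rho$ and $M=(q-1)(q+2)/2$, and let $i\ge0$. Then
$f_q(i)\ge\rho^i$. If $q\ge4$, then also:
\begin{enumerate}
\item[(a)] $1.9275<\rho<2$, $\theta^3\le1.118$ and $\theta^M\le1.395$;
\item[(b)] $f_q(i)\le1.177\rho^i$;
\item[(c)] $f_h(i)\le\theta^{\min(i,h)}\rho^i$ for $1\le h<q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(i)=f_q(i)-\sum_{s=1}^q\rho^{s-q-1}f_q(i-s)$. Then $\Phi(0)=1$ and
\[
\Phi(i+1)=(2-\rho^{-q})f_q(i)-\sum_{s=1}^q\rho^{s-q}f_q(i-s)=\rho\,\Phi(i).
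\]
Hence
\begin{equation}\label{eq:f}
f_q(i)=\rho^i+\sum_{s=1}^q\rho^{s-q-1}f_q(i-s)\ge\rho^i.
\end{equation}

(a) We have $\rho_4=1.92756\ldots$, so $\theta<1.03762$. This gives the bound
on $\theta^3$, and the bound on $\theta^M$ for $q=4$, where $M=9$. For
$q\ge5$, use $\theta=1+\rho^{-q-1}$ and $\rho>1.96$ to get
$\ln\theta^M\le M\cdot1.96^{-q-1}\le14\cdot1.96^{-6}<1/4$.

(b) We have $q\rho^{-q-1}\le4\cdot1.9275^{-5}<0.15035$ and
$1+0.15035\cdot1.177<1.177$. The bound follows from~\eqref{eq:f} by induction.

(c) For $i\le h$ this is an equality. For $i\ge h$ we have
$f_h(i-h)\ge2^{-h}f_h(i)$, so $f_h(i+1)\le(2-2^{-h})f_h(i)$. Since
$\theta^q\le\theta^M\le2$, we have $2^{-h}\ge2^{1-q}\ge\rho^{-q}$. Thus
$2-2^{-h}\le\rho$.
\end{proof}

\subsection{Models without short bases}

We describe models by their missing edges. Below, intervals are taken in
$\mathbb N\cup\{\infty\}$; thus $[l,\infty]$ contains $\infty$, while
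$[l,\infty)$ does not. Suppose we are given $z\ge1$ and sets
$N_r(l)\subseteq[0,\infty]$ for $r\in N_R$ and $l\in\mathbb N$. Put
$N_r(\infty)=\emptyset$ and $V=[0,z)\cup\{\infty\}$. The model $\J$ has
carrier $V\cup\{z\}$, interprets all concept names as empty, and has
\[
r^\J=\{(a,b)\mid a\in V\cup\{z\},\ b\in V\setminus N_r(a)\}.
\]
Let $\I$ be its restriction to $V$. It has $z+1$ elements. No edge enters $z$,
so the inclusion $\I\to\J$ is a morphism.

We use three families of such models, each with a nondecreasing sequence
$(g_l)$. Sets $N_r(l)$ that are not specified are empty.

\begin{description}
\item[Family 1 ($q\ge1$).] Index the roles by the residues modulo $q$. Put
$N_{r_l}(l)=[l,\infty]$ and $g_l=f_q(l)$.

\item[Family 2 ($q\ge2$).] Call the roles $r_1,\dots,r_q$. Let $\pi=q+1$ and
$\Gamma=3\cdot2^{q-1}$, and let $z$ be a multiple of $\pi$. For $l=k\pi+j$
with $0\le j\le q$, put
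\[
N_{r_1}(l)=[\pi\lceil l/\pi\rceil,\infty],\qquad
N_{r_2}(l)=\{l-1\}\ \text{if }j=1,\qquad
N_{r_j}(l)=[l,\infty]\ \text{if }j\ge2.
\]
Put $g_{k\pi}=\Gamma^{k-1}$, $g_{k\pi+1}=2\Gamma^{k-1}$, and
$g_{k\pi+j}=3\cdot2^{j-2}\Gamma^{k-1}$ for $2\le j\le q$. Then
\begin{equation}\label{eq:g}
g_{k\pi+j}=g_{k\pi}+\dots+g_{k\pi+j-1}\qquad(2\le j\le\pi).
\end{equation}

\item[Family 3 ($q=1$).] Put $N_r(0)=[0,\infty]$ and
\[
N_r(2k)=\{2k-1\}\cup[2k+1,\infty)\quad(k\ge1),\qquad
N_r(2k+1)=[2k,\infty)\quad(k\ge0).
\]
Put $g_{2k}=3^{k-2}$ and $g_{2k+1}=2\cdot3^{k-2}$.
\end{description}

\begin{example}
In Family 1, for $l\le z$, the set of elements $\ge l$ is defined by
$E_l=\bigsqcap_{1\le s\le\min(q,l)}\exists r_{l-s}.E_{l-s}$. This recursion is
the source of the constant $\rho_q$.
\end{example}

The \emph{support} $\supp(C)$ is the set of $l\in[0,z]$ that $C$ separates
from $\infty$ in $\J$. Let $\|C\|$ be the number of quantifier occurrences
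in~$C$.

\begin{lemma}\label{lem:lower}
In each of the three families, $l\in\supp(C)$ implies $\|C\|\ge g_l$.
\end{lemma}

\begin{proof}
Rewriting $\forall r.D$ as $(\exists r.D^c)^c$ does not change $\|C\|$, so we
assume that only existential quantifiers occur. As
in~\cite[Appendix~A]{WMS22}, we examine the outermost quantifiers. The
\emph{atoms} of a concept are its maximal occurrences of subconcepts of the
form $\exists r.E$. Two facts follow directly from the definition of $\J$.
\begin{itemize}
\item[(F1)] If $D$ separates $a$ and $b$, then the support of some atom of $D$
contains exactly one of them.
\item[(F2)] Let $U=D^\J\cap V$. Then $l\in\supp(\exists r.D)$ if and only if
$\emptyset\ne U\subseteq N_r(l)$.
\end{itemize}

We argue by induction on $\|C\|$, for all $l$ at once. By (F1) we may assume
$C=\exists r.D$. Then $\|C\|\ge1$, so we may assume $g_l>1$. If some atom of
$D$ has an element $\ge l$ in its support, the induction hypothesis finishes
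the proof. So assume:
\begin{equation}\tag{$*$}
\text{the support of every atom of $D$ is contained in $[0,l)$.}
\end{equation}
Then $D$ separates no element $\ge l$ from $\infty$. Let $U=D^\J\cap V$, so
that $\emptyset\ne U\subseteq N_r(l)$. In all three families, $N_r(l)$ is
contained in $[l,\infty]$ or in $[l-1,\infty)$. This leaves two cases.
\begin{itemize}
\item[(i)] $\infty\in U$. Then $U=V\cap[l,\infty]$. By (F1), each of
$0,\dots,l-1$ is in the support of an atom of $D$.
\item[(ii)] $\infty\notin U$. Then $U=\{l-1\}$.
\end{itemize}

\emph{Family 1.} Only (i) can occur. By (F2), the support of an atom lies in
one residue class modulo $q$. So the nonnegative numbers among
$l-1,\dots,l-q$ require distinct atoms. The induction hypothesis gives
$\|C\|\ge1+\sum_{s=1}^qf_q(l-s)=g_l$.

\emph{Family 2.} We first observe:
\begin{equation}\tag{$\dagger$}
\text{if the support of an atom has two elements in $[k\pi,(k+1)\pi)$, it
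contains $(k+1)\pi$.}
\end{equation}
Indeed, for a role $r'\ne r_1$, the sets $N_{r'}(a)$ with $a$ in this interval
are pairwise disjoint. So the role of the atom is $r_1$. One of the two
elements exceeds $k\pi$, and has the same set $N_{r_1}$ as $(k+1)\pi$. Also
$(k+1)\pi\le z$, because $\pi$ divides $z$. Now apply (F2).

In case (i), $l\not\equiv1\pmod\pi$. Otherwise $l<z$, so $l\in U$, although
$l\notin N_r(l)$. Write $l=k\pi+j$ with $2\le j\le\pi$. By $(*)$ and
$(\dagger)$, the elements $k\pi,\dots,l-1$ require distinct atoms. Hence
$\|D\|\ge g_l$ by~\eqref{eq:g}.

In case (ii), $b=l-1$ is a multiple of $\pi$. It is positive since $g_l>1$. By
(F1), some atom of $D$ has $b$ in its support, and this atom has at least
$g_b$ quantifiers. Any atom with $b$ in its support has role $r_1$, so its
support contains $[0,b]$. Since $D$ separates $b$ from each $a\in[b-\pi,b)$,
each such $a$ lies in the support of an atom whose support omits $b$. By
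$(\dagger)$ these atoms are distinct. By~\eqref{eq:g} they contribute at least
$g_b$ further quantifiers. Thus $\|D\|\ge2g_b=g_l$.

\emph{Family 3.} Since $g_l>1$, we have $l\ge5$, and only (ii) can occur. So
$b=l-1\in\{2k,2k+1\}$ for some $k\ge2$, and $g_l=g_b+g_{2k}$. Some atom of $D$
has $b$ in its support, and has at least $g_b$ quantifiers. We have
\[
N_r(b)\subseteq[2k-1,\infty)=N_r(2k-2)\cap N_r(2k-1).
\]
So any atom with $b$ in its support also has $2k-2$ and $2k-1$ there. By (F1),
each of these two elements therefore lies in the support of an atom of $D$
whose support omits $b$.

If these two atoms are distinct, they contribute at least
$g_{2k-2}+g_{2k-1}=g_{2k}$ quantifiers. Otherwise they are one atom
$\exists r.E$, and $U'=E^\J\cap V$ is a non-empty subset of $[2k-1,\infty)$.
If $U'$ contains some $a\ge2k$, then $a\in\supp(E)$. If not, then
$U'=\{2k-1\}$ and $2k\in\supp(\exists r.E)$. Either way, the induction
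hypothesis gives $\|\exists r.E\|\ge g_{2k}$. Hence $\|D\|\ge g_b+g_{2k}=g_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, items 2 and 3]
We first check, by induction on $l\le z$, that $\{l\}$ is definable in $\J$.
It suffices to find a role $r$ and a set $W$, equal to $[l,\infty]$ or
$\{l-1\}$, such that $l$ has no $r$-successor in $W$ while every larger
element has one. The following choices work.
\begin{itemize}
\item In Family 1, take $r_l$ and $[l,\infty]$.
\item In Family 2, let $j$ be the residue of $l$ modulo $\pi$. Take $r_2$ and
$\{l-1\}$ if $j=1$. Take $r_{\max(j,1)}$ and $[l,\infty]$ otherwise.
\item In Family 3, take $[0,\infty]$ if $l=0$, and $\{l-1\}$ otherwise.
\end{itemize}

Let $E$ define $\{z\}$. By Proposition~\ref{prop:pres}, $E\sqsubseteq\bot$
holds in $\I$, and it fails in $\J$. So any basis of $\I$ contains a GCI
$C\sqsubseteq D$ that fails in $\J$. Since this GCI holds in $\I$, we have
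$(C\sqcap D^c)^\J=\{z\}$. Lemma~\ref{lem:lower} gives $|C|+|D|\ge g_z$.

Family 1 with $z=n-1$ gives item 2, by Lemma~\ref{lem:num}. Families 2 and 3,
with the largest admissible $z\le n-1$, give item 3.
\end{proof}

\section{An algorithm for computing a short basis}\label{sec:algo}

Let $\I$ be any model with $n$ elements. We assume $q\ge4$. This loses
nothing: if $q<4$ we add empty roles, which the refinement never selects, and
omit their axioms at the end. We keep $\rho$, $\theta$ and $M$ from
Lemma~\ref{lem:num}.

\subsection{The refinement procedure}

The procedure maintains a partition of $\Delta^\I$ into \emph{blocks}. When a
block $B$ is created, it receives a concept $C_B$ that defines it. The
\emph{weight} of a concept is $w(C)=|C|+3$, and we put $d(B)=w(C_B)$. A
\emph{literal} of $B$ is a concept $\exists r.C_B$ or $(\exists r.C_B)^c$. For
every literal $L$ of $B$ and every concept $E$,
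\begin{equation}\label{eq:w}
w(L\sqcap E)\le d(B)+w(E).
\end{equation}

Initially, two elements share a block if they belong to the same concept
names. The concept of such a block is the conjunction of these names and of
the complements of the others. Its weight is at most $w_0=3|N_C|+4$.

A \emph{step} selects any role $r$ and block $B$, the \emph{target}, such that
$F=\exists r.C_B$ cuts some block. The procedure stops when there is no such
pair. To \emph{split} a block $X$ is to replace it by its \emph{positive
child} $X\cap F^\I$ and its \emph{negative child} $X\setminus F^\I$.

If $F$ cuts at least two blocks, we split two of them and call one of these
\emph{principal}. This is a \textbf{double step}. Otherwise we split the only
block $X$ that $F$ cuts, and call it principal. The two children of the
principal block of the latest step are \emph{current}. All other blocks are
\emph{old}; initially all blocks are old. A step that is not double is
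\begin{itemize}
\item a \textbf{jump} if $X$ is old;
\item a \textbf{cross step} if $X$ is current and $B\ne X$;
\item a \textbf{self step} if $X$ is current and $B=X$.
\end{itemize}

A \emph{streak} is a maximal sequence of consecutive self steps. We number its
steps $0,1,\dots$. They split blocks $X_0\supset X_1\supset\cdots$ using roles
$r_0,r_1,\dots$, and $X_{i+1}$ is a child of $X_i$. An index $l$ of the streak
is a \emph{restart} if $l=0$ or $X_l$ is the negative child of $X_{l-1}$.

Let $Y=X\cap L^\I$ be a new child, where $L\in\{F,F^c\}$. We take for $C_Y$ a
lightest concept among the following candidates.
\begin{itemize}
\item[(C1)] In every step: $L\sqcap C_X$.

\item[(C2)] In a cross or self step: let $Z_0\supset\dots\supset Z_k=X$ be the
principal blocks of the steps from the latest double step or jump onwards. For
$j<k$, put $S_j=Z_j\setminus Z_{j+1}$, and let $L_j$ be the literal that
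produced $Z_{j+1}=Z_j\cap L_j^\I$. The candidate is the conjunction of
$C_{Z_0}$, $L$, and those $L_j$ for which $S_j\subseteq L^\I$.

\item[(C3)] For the positive child in step $i$ of a streak: let $l\le i$ be
the last restart. The candidate is the conjunction of $C_{X_l}$ and, for each
role among $r_l,\dots,r_i$, the literal $\exists r_j.C_{X_j}$, where $j\le i$
is the last step that uses this role.
\end{itemize}

\begin{proposition}[Correctness]
Each candidate defines $Y$.
\end{proposition}

\begin{proof}
This is clear for (C1).

In (C2), $Z_0$ is the disjoint union of $X$ and the sets $S_j$, which are
still blocks. Since $F$ cuts only $X$, each $S_j$ is contained in $L^\I$ or
disjoint from it. In the first case $L_j$ excludes $S_j$, and in the second
case $L$ does. All the $L_j$ hold on $X$.

In (C3), $Y=X_l\cap\bigcap_{j=l}^i(\exists r_j.C_{X_j})^\I$. If $j<j'$ and
$r_j=r_{j'}$, then the set with index $j'$ is contained in the set with index
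$j$, because $X_{j'}\subseteq X_j$. So the literal with index $j$ can be
dropped.
\end{proof}

With (C1) alone, weights could double at every step. Candidate (C2) saves
because each $L_j$ is used for only one of the two children. Candidate (C3)
saves because it keeps one literal per role.

\subsection{The length of the defining concepts}

We measure \emph{time} by the number $t$ of blocks. A double step takes two
units and every other step takes one. A block is \emph{created at time $t$} if
it first appears in the partition with $t$ blocks.

\begin{theorem}[Short definitions]\label{thm:weights}
Let $q\ge4$. Every block created at time $t$ has weight at most
$1.705\,w_0\rho^t$.
\end{theorem}

The proof follows four quantities along the run. An empty maximum is $0$.
\begin{itemize}
\item $m$ is the largest weight of a block.
\item $p$ is the largest value of $d(Y)+d(Y')$ for distinct blocks $Y,Y'$.
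\item $\nu$ is the largest value of $d(Y)+d(Z)$, where $Y$ is any block and
$Z$ is old. Here $Y=Z$ is allowed.
\item $\sigma$ is $2d(Z_0)$ plus the weights of the targets of all steps from
the latest double step or jump onwards, that step included. Here $Z_0$ is the
principal block of that step. Initially $\sigma=0$.
\end{itemize}

\begin{lemma}[One step]\label{lem:step}
Consider a step with principal block $X$. Put $x=d(X)$ and $u=m+x$. The values
after the step have the following upper bounds.
\[
\begin{array}{l|cccc}
&m'&p'&\sigma'&\nu'\\\hline
\text{double}&2m&4m&3m&4m\\
\text{jump}&u&2u&3u/2&u+m\\
\text{cross}&p&\max(2m+\sigma,\ m+p)&\sigma+m&m+p\\
\text{self}&\max(m,2x)&\max(2x+\sigma,\ x+p)&\sigma+x&m+p
\end{array}
\]
In a jump, $u\le\nu$.
\end{lemma}

\begin{proof}
By (C1) and~\eqref{eq:w}, a child weighs at most its parent plus the target
$B$. After a double step or jump, $\sigma'=2x+d(B)\le2x+m$, and $x\le m$.
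After any step that is not double, the old blocks are the former blocks other
than $X$, so they weigh at most $m$. This gives the first two rows. In a jump
$X$ is old, so $u\le\nu$.

Before a cross or self step there are at least two blocks, so $m\le p$. The
two candidates (C2) together use $C_{Z_0}$ twice and each $L_j$ once. Hence
the two children have total weight at most $2d(B)+\sigma$. Also
$\sigma'=\sigma+d(B)$. In a cross step, each child weighs at most
$x+d(B)\le p$. In a self step, a child together with a former block $Z\ne X$
weighs at most $2x+d(Z)\le x+p$. This gives the last two rows.
\end{proof}

A restart at a negative child can make weights grow faster than $\rho^t$ for a
while. However, it also uses up a role. To account for this, let $h(X)$ be the
number of roles $r$ with $r^\I\cap(X\times X)\ne\emptyset$. Step $i$ of a
streak is \emph{marked} if the last restart $l\le i$ satisfies $l\ge1$ and
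$i-l\le h(X_l)$. Put
\[
\xi_i=\min(2^i,\ 1.177\rho^i).
\]

\begin{lemma}[Streaks]\label{lem:streak}
Let $a_i$ be the number of marked steps among steps $0,\dots,i$ of a streak.
Then $d(X_i)\le\theta^{a_i}\xi_i\,d(X_0)$.
\end{lemma}

\begin{proof}
Write $x_i=d(X_i)$. By (C1), $x_{i+1}\le2x_i$, so $x_i\le2^ix_0$. We show
$x_i\le1.177\,\theta^{a_i}\rho^ix_0$ by induction on $i$.

Let $l\le i$ be the last restart, and put $h=h(X_l)$. For $j\ge l$, the role
$r_j$ has an edge inside $X_j\subseteq X_l$, because the positive child of
$X_j$ is non-empty. So $h\ge1$, and at most $h$ roles occur among
$r_l,\dots,r_i$. For $l<j\le i$, candidate (C3) therefore bounds $x_j$ by
$x_l$ plus at most $h$ of the terms $x_l,\dots,x_{j-1}$, with distinct
indices. As $f_h$ is nondecreasing, induction on $j$ gives
\[
x_i\le f_h(i-l)\,x_l.
\]

If $l=0$, use $f_h\le f_q$ and Lemma~\ref{lem:num}(b). If $l\ge1$, then
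$r_{l-1}$ has no edge inside $X_l$, so $h<q$. From $x_l\le\theta\rho\,x_{l-1}$
and Lemma~\ref{lem:num}(c) we get
\[
x_i\le\theta^{1+\min(i-l,h)}\rho^{i-l+1}x_{l-1}.
\]
Since $a_i=a_{l-1}+1+\min(i-l,h)$, the induction hypothesis for $l-1$
completes the proof.
\end{proof}

For the analysis we keep a counter $e$, initially $0$. A jump that starts at
time $t$ is \emph{near} if it splits a block created at time $t-3$ or later,
and \emph{far} otherwise. The counter changes as follows.
\begin{itemize}
\item A marked step increases $e$ by one.
\item A near jump replaces $e$ by $\max(0,e-3)$.
\item A far jump or a double step sets $e$ to $0$.
\item All other steps leave $e$ unchanged.
\end{itemize}

\begin{lemma}[The counter is bounded]\label{lem:counter}
At all times, $e\le M$.
\end{lemma}

\begin{proof}
For a block $Y$, let $a(Y)$ be the number of marked steps that split a proper
superset of $Y$. Group these steps by the block $X_l$ of their last restart.
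These blocks are ancestors of $Y$, and each is the negative child in a self
step. The role of that step has an edge inside the parent and none inside the
child. Since $h$ is monotone under inclusion, these blocks have distinct
values of $h$, all in $[1,q-1]$. A block with value $h$ accounts for at most
$h+1$ marked steps. Hence
\[
a(Y)\le\sum_{h=1}^{q-1}(h+1)=M.
\]

It remains to show that $e\le a(Y)$ at the time when $Y$ is created. We argue
by induction along the run. Initially, and after a far jump or double step,
$e=0$. In a cross or self step, the parent $X$ was created by the previous
step, and $e$ increases by exactly $a(Y)-a(X)$. Before a near jump, at most
three steps have passed since the parent $X$ was created. So $e\le a(X)+3$
before the jump, and $e\le a(X)=a(Y)$ after it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
At time $t$, put
\[
K=w_0\rho^t,\qquad\kappa=\theta^e,\qquad\lambda=\theta^{\max(0,e-3)}.
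\]
Lemmas~\ref{lem:num}(a) and~\ref{lem:counter} give
\begin{equation}\label{eq:credit}
\kappa\le1.395,\qquad\kappa\le1.118\lambda,\qquad1.66\kappa\le1.857\lambda.
\end{equation}
We prove two invariants by induction along the run. Initially, and after every
step that is not a self step,
\begin{equation}\tag{I}
m\le\kappa K,\qquad p\le\rho\kappa K,\qquad\sigma\le1.5\kappa K,\qquad
\nu\le1.857\lambda K.
\end{equation}
After every self step,
\begin{equation}\tag{II}
m\le1.222\kappa K,\qquad\nu\le1.61\kappa K.
\end{equation}
By~\eqref{eq:credit}, each invariant implies
\begin{equation}\label{eq:both}
m\le1.705K,\qquad\nu\le1.857\lambda K,
\end{equation}
and the first of these bounds proves the theorem.

Initially $m\le K/\rho$ and $\sigma=0$, so (I) holds. For the induction step
we apply Lemma~\ref{lem:step}. Primes denote values after the step. We use
\[
1.9275<\rho<2,\qquad\rho^2>3.715,\qquad\rho^3>7.16,\qquad\rho^4>13.8.
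\]

\smallskip\noindent\emph{Double step.}
Here $K'=\rho^2K$ and $\kappa'=\lambda'=1$. By~\eqref{eq:both},
\[
m'\le3.41K\le K',\qquad\sigma'\le5.115K\le1.5K',\qquad
p',\nu'\le6.82K\le1.857K'.
\]
So (I) holds.

\smallskip\noindent\emph{Jump.}
Here $K'=\rho K$. It suffices to prove
\begin{equation}\label{eq:jump}
u\le1.857\kappa'K\qquad\text{and}\qquad u+m\le1.857\lambda'K'.
\end{equation}
Indeed, the first inequality gives the bounds of (I) on $m'$, $p'$ and
$\sigma'$, because $1.857<\rho$ and $2\cdot1.857<\rho^2$. The second gives the
bound on $\nu'$.

In a far jump, $\kappa'=\lambda'=1$. Applying~\eqref{eq:both} at the time when
$X$ was created gives $x\le1.705\rho^{-4}K$. So $u\le1.83K$ and
$u+m\le3.535K\le1.857\rho K$.

In a near jump, $\kappa'=\lambda$, so $u\le\nu\le1.857\kappa'K$. If (I) held
before the jump, then $u+m\le(1.857+1.118)\kappa'K$. If (II) held, then
$u+m\le(1.61+1.222)\cdot1.118\,\kappa'K$. In both cases,
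\[
u+m\le3.17\kappa'K\le1.66\kappa'K'\le1.857\lambda'K'.
\]
This proves~\eqref{eq:jump}.

\smallskip\noindent\emph{Cross step that does not follow a self step.}
Here (I) holds before the step, $K'=\rho K$, and $e$ is unchanged. We get
\begin{align*}
m'&\le\rho\kappa K=\kappa K',&p'&\le3.5\kappa K\le\rho\kappa K',\\
\sigma'&\le2.5\kappa K\le1.5\kappa K',&\nu'&\le3\kappa K\le1.66\kappa K'.
\end{align*}
So (I) holds, by~\eqref{eq:credit}.

\smallskip\noindent\emph{Self step.}
Suppose this is step $i$ of a streak. Let $K_0$ and $\kappa_0$ be the values
just before the streak, where (I) holds. Measure all weights in the unit
$\theta^{a_i}\kappa_0K_0$. In this unit, the value of $\kappa K$ after step
$i$ is $\rho^{i+1}$. Before the streak we have $m\le1$, $p\le\rho$ and
$\sigma\le1.5$. By Lemma~\ref{lem:streak}, $d(X_j)\le\xi_j$ for all $j\le i$.

Put $s_j=1.5+\xi_0+\dots+\xi_{j-1}$. After step $j\le i$ of the streak,
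\begin{equation}\label{eq:instreak}
m\le2\xi_j,\qquad p\le2\xi_j+s_j,\qquad\sigma\le\xi_j+s_j.
\end{equation}
This follows from Lemma~\ref{lem:step} by induction on $j$. For the term $x+p$
in that lemma, use $1+\rho\le3.5$ when $j=0$. When $j\ge1$, use
$\xi_j+2\xi_{j-1}+s_{j-1}=\xi_j+\xi_{j-1}+s_j\le2\xi_j+s_j$.

For $j\le1$ we have $\xi_j\le1.04\rho^j$ and $s_j\le1.5\rho^j$. For $j\ge2$ we
have $\xi_j\le1.177\rho^j$ and $s_j\le1.27\rho^j$. The last bound follows by
induction from $s_2=4.5$ and $1.27+1.177<1.27\rho$. Hence, for all $j$,
\begin{equation}\label{eq:xi}
2\xi_j+s_j\le3.624\rho^j,\qquad4\xi_j+s_j\le5.978\rho^j,\qquad
5\xi_j+s_j\le7.155\rho^j.
\end{equation}

After step $i$ we thus have $m\le2.354\rho^i\le1.222\rho^{i+1}$. The new value
of $\nu$ is at most the previous value of $m+p$. For $i=0$ this is at most
$1+\rho\le1.61\rho$. For $i\ge1$ it is at most
\[
4\xi_{i-1}+s_{i-1}\le5.978\rho^{i-1}\le1.61\rho^{i+1}.
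\]
So (II) holds.

\smallskip\noindent\emph{Cross step that follows a self step.}
Suppose it follows step $i$ of a streak, and keep the same unit. Then
$\kappa'K'=\rho^{i+2}$. By~\eqref{eq:instreak} and~\eqref{eq:xi},
\begin{align*}
m'&\le2\xi_i+s_i\le\rho^{i+2},&p'&\le5\xi_i+s_i\le\rho^{i+3},\\
\sigma'&\le3\xi_i+s_i\le1.5\rho^{i+2},&\nu'&\le4\xi_i+s_i\le1.61\rho^{i+2}.
\end{align*}
So (I) holds, by~\eqref{eq:credit}. This covers all cases.
\end{proof}

\subsection{From the partition to a basis}

List the final blocks as $B_1,\dots,B_k$ in order of creation, so $k\le n$.
Put $C_i=C_{B_i}$. No concept name and no concept $\exists r.C_j$ cuts a
block. Write $i\to_rj$ if $B_i\subseteq(\exists r.C_j)^\I$. Let $E^r_{ij}$ be
$\exists r.C_j$ if $i\to_rj$, and $(\exists r.C_j)^c$ otherwise. Let $D_j$ be
the conjunction of the concept names true on $B_j$ and the complements of the
others.

The algorithm outputs the set $\T$ of the following GCIs, for $j\le k$ and
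$r\in N_R$:
\begin{gather*}
\top\sqsubseteq C_1\sqcup\dots\sqcup C_k,\qquad
C_j\sqsubseteq D_j\sqcap\bigsqcap_{i<j}C_i^c,\tag{T1}\\
C_j\sqsubseteq\bigsqcap_{i\le j}E^r_{ji},\qquad
\bigsqcup_{i<j,\ i\to_rj}C_i\sqsubseteq\exists r.C_j,\qquad
\bigsqcup_{i<j,\ i\not\to_rj}C_i\sqsubseteq(\exists r.C_j)^c.\tag{T2}
\end{gather*}
Together, the GCIs (T2) say that $C_i\sqsubseteq E^r_{ij}$ for all $i,j,r$.
They are grouped by the larger index so that concepts created late occur only a
few times. This avoids a polynomial factor in the length.

Let $\overline\I$ be the model on $\{1,\dots,k\}$ that interprets $r$ by
$\to_r$, and in which $i$ belongs to the concept names true on $B_i$.

\begin{proposition}\label{prop:basis}
There is a morphism from $\I$ onto $\overline\I$, and every model of $\T$ has
a morphism to $\overline\I$. The set $\T$ is a basis of $\I$.
\end{proposition}

\begin{proof}
Let $\J\models\T$. By (T1), each $a\in\Delta^\J$ lies in exactly one set
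$C_i^\J$. Put $\mu(a)=i$. Again by (T1), $a$ and $\mu(a)$ belong to the same
concept names. By (T2), $a$ has an $r$-successor in $C_j^\J$ if and only if
$\mu(a)\to_rj$. So $\mu$ is a morphism.

By construction $\I\models\T$, and for $\J=\I$ the morphism $\mu$ is onto. By
Proposition~\ref{prop:pres}, a GCI true in $\I$ is true in $\overline\I$, and
hence in every model of $\T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
The basis $\T$ has $O(qk)$ GCIs. Apart from the first GCI, $C_i$ is listed
only in the GCIs with index $j\ge i$. So the length of $\T$ is
\[
O\Bigl(kw_0+q\sum_{i=1}^k(k-i+1)\,d(B_i)\Bigr).
\]
The initial blocks contribute at most $k^2w_0$ to the sum. Each step creates
two blocks per unit of time, and at most four in all. So if a step creates
$B_i$ at time $t$, then $k-i+1\le2(k-t)+4$. By Theorem~\ref{thm:weights},
these blocks contribute at most
\[
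\sum_{t\le k}4\,\bigl(2(k-t)+4\bigr)\cdot1.705\,w_0\rho^t=O(w_0\rho^k).
\]
The length of $\T$ is therefore $O(qw_0\rho^n)$.

There are fewer than $n$ steps. With shared subconcepts, each step adds $O(n)$
nodes and compares weights with $O(n+\log w_0)$ bits. So the running time is
polynomial.
\end{proof}

\begin{corollary}
Fix a finite signature with $q\ge4$ roles. Consider two elements of a model
with at most $n$ elements that some concept separates. The worst-case length
of a shortest separating concept is $\Theta(\rho_q^n)$.
\end{corollary}

\begin{proof}
By Propositions~\ref{prop:pres} and~\ref{prop:basis}, the two elements lie in
different final blocks. So Theorem~\ref{thm:weights} gives the upper bound.
For the lower bound, take the elements $z$ and $\infty$ of the model $\J$ of
Family 1 with $z=n-2$. Some concept separates them, since $\{z\}$ is
definable, and Lemma~\ref{lem:lower} applies.
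\end{proof}

\section{Extension to complete covarieties}\label{sec:cov}

Following~\cite{AABH}, a \emph{complete covariety} is a class of models closed
under domains of morphisms, images of surjective morphisms, and coproducts. We
write $\mathcal Cv(\mathcal K)$ for the least one containing $\mathcal K$. It
is shown there that $\mathcal Cv(\mathcal K)$ has a basis when $\mathcal K$ is
a finite set of finite models. Our bounds carry over to this setting.

\begin{theorem}
Fix a finite signature with $q\ge1$ roles. Let $\mathcal K$ be a non-empty
finite set of finite models with at most $n$ elements in total. Then
$\mathcal Cv(\mathcal K)$ is the class of models of a set of GCIs of length
$O(\rho_{\max(q,4)}^n)$, and this set is a basis of it. The lower bounds of
Theorem~\ref{thm:main} also hold for these classes. In particular, for $q\ge4$
the worst-case length of a shortest basis is $\Theta(\rho_q^n)$.
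\end{theorem}

\begin{proof}
Let $\I$ be the coproduct of $\mathcal K$, and let $\T$ and $\overline\I$ be
as in Proposition~\ref{prop:basis}. By Proposition~\ref{prop:pres}, the models
of $\T$ form a complete covariety containing $\mathcal K$. Conversely,
$\mathcal Cv(\mathcal K)$ contains $\I$, hence its image $\overline\I$, and
hence every model of $\T$. So $\mathcal Cv(\mathcal K)$ is the class of models
of $\T$, and $\T$ is a basis of it.

For the lower bounds, Proposition~\ref{prop:pres} shows that a model and the
complete covariety it generates satisfy the same GCIs. They therefore have the
same bases.
\end{proof}

\section{Conclusion}

For each fixed finite signature with $q\ge4$ roles, shortest $\ALC$ bases of
models with $n$ elements have worst-case length $\Theta(\rho_q^n)$, and a
partition refinement algorithm attains this bound. For one, two and three
roles, we have proved lower bounds with bases $\sqrt3$, $\sqrt[3]{6}$ and
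$\sqrt[4]{12}$ respectively, and the upper bound $O(\rho_4^n)$. The exact
growth rates in these three cases remain open.

\end{document}
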